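# An $\Omega(n^{1/3})$ Lower Bound for Approximating Symmetric Submodular Functions by Hypergraph Cut Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hypergraph cut functions are the standard examples of symmetric submodular functions. We study how far a symmetric submodular function can be from all of them. Beideman, Chandrasekaran, Chekuri, and Xu [3] proved that a factor of $\Omega(n^{1/3}/\log^2 n)$ is sometimes unavoidable on $n$ elements. We remove the logarithmic loss entirely: for every sufficiently large $n$, some symmetrized matroid rank function on $n$ elements requires a factor of $\Omega(n^{1/3})$. The same matroids give an $\Omega(n^{1/3})$ lower bound for approximating monotone submodular functions by coverage functions. The construction is probabilistic. It uses a dual polar space to make sets of small rank overlap in long lines of constant rank.

**Keywords and phrases** Submodular Functions, Hypergraph Cuts, Coverage Functions, Matroids, Dual Polar Spaces

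## 1 Introduction

Let $V$ be a set of $n$ elements, and consider functions $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Such a function is *submodular* when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. It is *symmetric* when complementary sets have equal values. We say that $g$ *$\alpha$-approximates* $f$ when $g\le f\le\alpha g$ holds on every subset of $V$.

Non-negative weights $w_e$ on the subsets $e\subseteq V$ define two submodular functions. The *hypergraph cut function* assigns to $S$ the total weight of the sets $e$ that meet both $S$ and $V\setminus S$. The *coverage function* assigns to $S$ the total weight of the sets $e$ that meet $S$. Following [3], we call $f$ *$\alpha$-hypergraph-approximable* if a hypergraph cut function on $V$ $\alpha$-approximates it.

Interest in such approximations comes from the search for short descriptions of submodular functions. Balcan, Harvey, and Iwata [2] approximated every symmetric submodular function within $\sqrt n$ by the square root of a quadratic form. Devanur, Dughmi, Schwartz, Sharma, and Singh [6] proved that the worst-case factor for graph cut functions is $\Theta(n)$, and asked what hypergraphs can achieve. They also recorded a lower bound of $\Omega(n^{1/3}/\log^2 n)$ for approximating monotone submodular functions by coverage functions.

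The work closest to ours is that of Beideman, Chandrasekaran, Chekuri, and Xu [3]. They obtained a lower bound of $\Omega(n^{1/3}/\log^2 n)$ for hypergraphs by comparing the number of matroids built by Balcan and Harvey [1] with the number of hypergraph cut sparsifiers [5]. They proposed $\tilde O(n^{1/3})$ as a target for upper bounds. Their theorem leaves the following question open.

▶ **Question 1.** *Is every symmetric submodular function $o(n^{1/3})$-hypergraph-approximable?*

### 1.1 Our Results

A matroid rank function $r$ on $V$ gives the symmetric submodular function
$$r_{\rm sym}(S):=r(S)+r(V\setminus S)-r(V).$$
In place of counting, we compare two random sets. They form a dual certificate of the kind that [6] uses for uniform matroids. The proof is in Section 1.3.

▶ **Proposition 2.** *Let $r$ be a matroid rank function on $V$ and let $x,\gamma>0$. Suppose that random sets $A,B\subseteq V$ always satisfy $r(A)\le x$ and $r(B)=r(V\setminus B)=r(V)$, and that*
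$$\Pr[B\cap e\ne\emptyset]\le\gamma\Pr[A\cap e\neq\emptyset]\quad\forall\, e\subseteq V.\tag{1}$$
*If $r_{\rm sym}$ is $\alpha$-hypergraph-approximable, or if a coverage function $\alpha$-approximates $r$, then $\alpha\ge r(V)/(2\gamma x)$.*

Our main theorem answers Question 1 in the negative.

▶ **Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some matroid rank function $r$ on $n$ elements satisfies the following for every $\alpha<cn^{1/3}$.*

1. *The function $r_{\rm sym}$ is not $\alpha$-hypergraph-approximable.*
2. *No coverage function $\alpha$-approximates $r$.*

This improves the bounds of [3] and [6] by a factor of order $\log^2 n$. The matroid is not explicit, and we make no attempt to optimize $c$.

An informal calculation shows why a new matroid is needed. Suppose that, as in [1], we give rank $b$ to many random sets of size $tb$, and want total rank about $tb$. A union of $t$ such sets meets another one in about $t^3b^2/n$ elements. This overlap must have rank $O(b)$, so the gap $t$ is at most about $(n/b)^{1/3}$. Controlling all unions at once calls for $b$ of order $\log n$. Tuning the parameters therefore still loses a power of $\log n$.

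We arrange that the sets overlap in *lines*, which have $\Theta(b)$ elements but constant rank. The overlap then has rank about $t^3b/n$, and $b$ cancels from the constraint. The lines come from a gadget of polylogarithmic size. Section 2 deduces Theorem 3 from the gadget, and Section 3 builds the gadget.

Several tools are borrowed. The truncated minimization in Section 2 adapts the construction of Balcan and Harvey [1]. The rank function of the gadget minimizes a predimension, in the manner of Hrushovski [8] (see also [7]). Appendix A controls a dense configuration through a small subset of it, an idea from the container method [9]. We also use a theorem of Nie and Wang [10], stated below.

### 1.2 Preliminaries

Matroid rank functions are exactly the monotone integer-valued submodular functions that vanish on $\emptyset$ and grow by at most one when an element is added. A sum $X$ of independent indicators with mean $\mu$ obeys the tail bounds
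$$\Pr[X\ge z]\le(3\mu/z)^z,\qquad \Pr[X\ge2\mu]\le\exp(-\mu/3),\qquad \Pr[X\le\mu/2]\le\exp(-\mu/8).$$

For $Y\subseteq\mathbb F_q^\nu$, let $\mathrm{cl}_k(Y)$ be the common zero set of all polynomials of degree at most $k$ that vanish on $Y$.

▶ **Theorem 4** ([10, Theorem 5.6]). *If $0\le k<q$, then $\binom{k+\nu}{\nu}|\mathrm{cl}_k(Y)|\le q^\nu|Y|$.*

### 1.3 Proof of Proposition 2

**Proof.** Suppose that the cut function $g$ with weights $w$ $\alpha$-approximates $r_{\rm sym}$. Form $A'$ by keeping each element of $A$ independently with probability $1/2$. If $|e|\ge2$ and $A$ meets $e$, then $A'$ cuts $e$ with probability at least $1/2$. Hence (1) gives
$$\mathbb E\,g(B)\le\gamma\sum_{|e|\ge2}w_e\Pr[A\cap e\ne\emptyset]\le2\gamma\,\mathbb E\,g(A')\le2\gamma x,$$
where the last step uses $g(A')\le r_{\rm sym}(A')\le r(A')\le x$. On the other hand, $\alpha g(B)\ge r_{\rm sym}(B)=r(V)$.

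If a coverage function $g$ $\alpha$-approximates $r$, then (1) gives $r(V)/\alpha\le\mathbb E\,g(B)\le\gamma\,\mathbb E\,g(A)\le\gamma x$. ◀

## 2 Lower Bound

This section derives Theorem 3 from the following gadget.

▶ **Theorem 5** (The gadget). *There are absolute positive integers $\beta,C_0$ with the following property. Let $q$ be a sufficiently large prime, and put $s=q+1$ and $D=q^{1/4}$. Then there exist a set $G$ of $m\le q^{C_0}$ points, a family of $m$ subsets of $G$ called blocks, disjoint subfamilies of chosen blocks and test blocks, integers $a\ge20$ and $b\in[\beta s,C_0s]$, and a matroid rank function $\rho$ on $G$, such that:*

1. *Every point lies in exactly $a$ blocks, of which at most $2D$ are chosen. Distinct blocks share $0$ or $s$ points. There are at least $m/2$ test blocks.*
2. *Every chosen block has rank $b$. The union of two distinct chosen blocks has rank $2b$ if they are disjoint, and rank $2b-\beta$ otherwise. Every test block has rank $R:=\lfloor a/10\rfloor$.*
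3. *If $E\subseteq G$ meets at least $a|E|/2$ blocks, then it meets at least $D|E|/4$ chosen blocks.*
4. *If $\mathcal Y$ is a set of blocks and every point of $E\subseteq G$ lies in at least $a/2$ members of $\mathcal Y$, then $E$ meets at most $C_0|\mathcal Y|$ test blocks.*

Let $n$ be large, and take the gadget for a prime $q\in[\log^8n,2\log^8n]$. Then $D\ge\log^2n$, while $m,a,b,s,D$ are all $n^{o(1)}$. Put
$$t:=\lfloor n^{1/3}\rfloor,\qquad N:=\lceil 6Dn^{2/3}/s\rceil,\qquad K:=\lceil31bt/R\rceil,\qquad M:=K\lfloor n/(Km)\rfloor.$$
The ground set $V$ consists of $M$ disjoint copies of $G$ and $n-Mm\le n/2$ loops. Let $\sigma$ be the rank function of the direct sum. Divide the copies into *groups* of $K$ copies each. There are at least two groups.

Give every chosen block of every copy an independent uniformly random *label* from $[N]$. Let $A_i$ be the union of the blocks with label $i$, and write $A_I=\bigcup_{i\in I}A_i$.

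▶ **Lemma 6** (A good labeling). *With probability $1-o(1)$, the following hold.*

1. *Every $I\subseteq[N]$ with $|I|\le2t$ satisfies $\sum_{i\in I}\sigma(A_i)-\sigma(A_I)\le31b|I|$.*
2. *Each label occurs at most $10$ times in each group.*
3. *If $E\subseteq V$ has size at most $N/D$ and meets at least $D|E|/4$ chosen blocks, then it meets $A_i$ for at least $D|E|/16$ labels $i$.*

**Proof.** **1.** Fix $I$ of size $j\in[1,2t]$. Let $k_h$ be the number of blocks in copy $h$ with label in $I$. Let $X$ count the copies in which two such blocks intersect, and let $Y=\sum_{h:k_h\ge3}k_h$. By Theorem 5(2),
$$\sum_{i\in I}\sigma(A_i)\le b\sum_hk_h\quad\text{and}\quad\sigma(A_I)\ge b\sum_hk_h-\beta X-bY.$$
Since $\beta s\le b$, it suffices to have $X\le sj$ and $Y\le30j$.

By Theorem 5(1), a copy has at most $2mD^2/s$ intersecting pairs of chosen blocks. Thus $\mathbb EX\le(2nD^2/s)(j/N)^2\le sj/9$. The copies are independent, so $\Pr[X\ge sj]\le3^{-sj}$.

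Next put $z=n^{1/10}mj/N$. Then $z\le1/2$ and $nz^3\le jn^{-1/30+o(1)}$. As $\Pr[k_h=k]\le(mj/N)^k$, we get
$$\mathbb E\,n^{Y/10}\le(1+2z^3)^M\le\exp(j).$$
Hence $\Pr[Y\ge30j]\le\exp(j)n^{-3j}$. Both failure probabilities sum to $o(1)$ over all $j$ and the at most $n^j$ sets $I$ of size $j$.

**2.** The expected number of occurrences of a given label in a given group is at most $Km/N=n^{-1/3+o(1)}$. Ten or more occurrences have probability at most $n^{-10/3+o(1)}$, and there are at most $n^2$ choices of label and group.

**3.** Fix such a set $E$ of size $y\ge1$. Reveal the labels of $\lceil Dy/4\rceil\le N/2$ chosen blocks that meet $E$. Each label is new with conditional probability at least $1/2$. So fewer than $Dy/16$ labels appear with probability at most $\exp(-Dy/64)$. Since $D\ge\log^2n$, a union bound over all $y$ and the at most $n^y$ sets of size $y$ applies. ◀

Fix a labeling with these properties. We now lower the ranks of the sets $A_i$. Define
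$$\varphi(S,I):=\sigma(S\cup A_I)-\sum_{i\in I}\big(\sigma(A_i)-62b\big),\qquad r(S):=\min\Big\{31bt,\ \min_{|I|\le t}\varphi(S,I)\Big\}.$$
A *test set* is obtained by picking a group and taking the union of one test block from each of its copies.

▶ **Lemma 7** (The matroid). *The function $r$ is a matroid rank function with $r(A_i)\le62b$ for every $i$. Every test set $B$ satisfies $r(B)=r(V\setminus B)=r(V)=31bt$.*

**Proof.** For $|I|\le2t$, Lemma 6(1) gives
$$\varphi(S,I)\ge\sigma(S\cup A_I)-\sigma(A_I)+31b|I|\ge31b|I|.\tag2$$
Together with $\varphi(\emptyset,\emptyset)=0$, this shows that $r(\emptyset)=0$. Integrality, monotonicity and the bound on increments pass from $\sigma$ to $r$.

Consider sets $S,T$. If either has value $31bt$, the submodular inequality follows from monotonicity. Otherwise let $I,I'$ attain the minima for $S,T$. Because $\sigma$ is monotone and submodular,
$$r(S)+r(T)\ge\varphi(S\cap T,I\cap I')+\varphi(S\cup T,I\cup I').$$
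The first term is at least $r(S\cap T)$. The second is at least $r(S\cup T)$, by definition if $|I\cup I'|\le t$ and by (2) otherwise. So $r$ is a matroid rank function. Also $r(A_i)\le\varphi(A_i,\{i\})=62b$.

Let $B$ be a test set and let $|I|\le t$. We have $\sigma(B)=KR$. By Lemma 6(2), the part of $A_I$ in the group of $B$ has $\sigma$-rank at most $10b|I|$. Therefore $\sigma(B\cup A_I)-\sigma(A_I)\ge KR-10b|I|$, and (2) gives $\varphi(B,I)\ge KR\ge31bt$. Thus $r(B)=31bt$. Finally, $V\setminus B$ contains a test set from another group. ◀

Let $A=A_i$ for a uniformly random label $i$. Let $B$ be a test set whose group and blocks are picked uniformly at random.

▶ **Lemma 8** (Hitting probabilities). *The random sets $A$ and $B$ satisfy (1) with an absolute constant $\gamma$.*

**Proof.** We may assume that $e$ contains none of the added loops. Pick points of $e$ one at a time, as long as some point of $e$ lies in at least $a/2$ blocks that avoid all earlier picks. Suppose that $y$ points are picked.

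Let $E$ consist of the first $\min\{y,\lfloor N/D\rfloor\}$ picks. Applying Theorem 5(3) in each copy shows that $E$ meets at least $D|E|/4$ chosen blocks. By Lemma 6(3),
$$\Pr[A\cap e\ne\emptyset]\ge\frac{D|E|}{16N}\ge\frac1{32}\min\Big\{1,\frac{Dy}N\Big\}.$$

At most $ay$ blocks contain a picked point, and every point of $e$ lies in at least $a/2$ of them. Applying Theorem 5(4) in each copy shows that $e$ meets at most $C_0ay$ test blocks. Each test block is used by $B$ with probability at most $(K/M)(2/m)\le4K/n$. Since $Ka=O(sn^{1/3})$,
$$\Pr[B\cap e\ne\emptyset]\le\frac{4C_0Kay}n=O\Big(\frac{sy}{n^{2/3}}\Big)=O\Big(\frac{Dy}N\Big).$$
This probability is also at most $1$, and the lemma follows. ◀

**Proof of Theorem 3.** By Lemmas 7 and 8, Proposition 2 applies with $x=62b$ and $r(V)=31bt$. In both settings it gives $\alpha\ge\lfloor n^{1/3}\rfloor/(4\gamma)$. ◀

## 3 The Gadget

It remains to prove Theorem 5. Fix the constants
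$$d=400,\quad c_1=20d^2,\quad\varepsilon=\frac1{10c_1},\quad c_2=\frac4{\varepsilon^2}+3c_1,\quad C=(c_1+1)(c_2+1),\quad\beta=4C,$$
and put $b=4(\beta C+2)s$. Throughout, the prime $q$ is large in terms of these constants.

### 3.1 Points, Lines, and Blocks

Equip $\mathbb F_q^d\oplus\mathbb F_q^d$ with the quadratic form $(x,y)\mapsto x\cdot y$. A subspace is *singular* if the form vanishes on it, and a *generator* is a singular subspace of dimension $d$. The dual polar graph $D_d(q)$ joins two generators when their intersection has dimension $d-1$. We use the following standard facts [4, Section 9.4].

- The graph is bipartite, and $\operatorname{dist}(X,Y)=d-\dim(X\cap Y)$. Consequently, every vertex on a shortest path from $X$ to $Y$ contains $X\cap Y$.
- For $k\ge1$, a singular subspace of dimension $d-k$ lies in exactly $\prod_{i=1}^{k-1}(q^i+1)$ generators from each side of the bipartition.

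The generators on the side of $\mathbb F_q^d\oplus0$ are the *blocks*, and the others are the *points*. There are $m=\prod_{i=1}^{d-1}(q^i+1)$ of each. We identify a block $P$ with the set of points adjacent to it, and write $\bar P$ for the underlying subspace, and likewise $\bar v$ for a point $v$. The graph is regular of degree $a=(q^d-1)/(q-1)\ge q^{399}$.

A *line* is the set of $s$ points that contain a given singular subspace of dimension $d-2$. By the facts above, each line lies in $s$ blocks, and a block containing two points of a line contains the whole line. Two distinct blocks intersect exactly when their distance is $2$. We then call them *neighbors*, and their intersection is a line.

The points of a block $P$ correspond to the hyperplanes of $\bar P$. So $P$, with the lines it contains, is a projective space of dimension $d-1$. It has $a(a-1)/(sq)$ lines and $a(a-1)/s$ neighbors.

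A *cell* is the set of blocks that contain a given singular subspace of dimension $d-4$. A cell has at most $q^7$ members.

▶ **Lemma 9.**

1. *Three pairwise intersecting blocks have a common point.*
2. *The common neighbors of two disjoint blocks lie in one cell. If $\Pi$ is a projective subspace of a block $P$ and $\dim\Pi\le3$, then the neighbors that meet $P$ in a line of $\Pi$ lie in one cell.*
3. *For disjoint blocks $P_1,P_2$, there is a set of at most $q^{29}$ neighbors of $P_1$ such that every block at distance $4$ from both $P_1$ and $P_2$ has a neighbor in this set.*

**Proof.** **1.** Let $P_1,P_2$ be neighbors of $P$, and put $W_i=\bar P\cap\bar P_i$. If the three blocks have no common point, then no hyperplane of $\bar P$ contains both $W_1$ and $W_2$, so $W_1+W_2=\bar P$. Then $\bar P_1\cap\bar P_2\subseteq(W_1+W_2)^\perp=\bar P$. Hence $\bar P_1\cap\bar P_2=W_1\cap W_2$ has dimension $d-4$, and $P_1,P_2$ are disjoint.

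**2.** Disjoint blocks with a common neighbor are at distance $4$, and all their common neighbors lie on shortest paths between them. For the second statement, $\Pi$ corresponds to the hyperplanes through a subspace $W$ of codimension at most $4$ in $\bar P$. All the neighbors in question contain $W$.

**3.** We may assume that $\operatorname{dist}(P_1,P_2)\le8$. Then at most $q^{29}$ blocks contain $W=\bar P_1\cap\bar P_2$. We take those that are neighbors of $P_1$.

Let $P$ be at distance $4$ from both blocks, and put $k=\dim W-\dim(W\cap\bar P)$. Since $\dim(\bar P\cap W^\perp)=d-k$, the singular subspace $P^*=W+(\bar P\cap W^\perp)$ is a generator. Every generator $X\supseteq W$ satisfies $X\cap P^*=W+(X\cap\bar P)$, and hence
$$\operatorname{dist}(X,P)=\operatorname{dist}(X,P^*)+k.$$
So $P^*$ is at distance $4-k$ from both $P_1$ and $P_2$, and $4-k\ge2$ by the triangle inequality. Take the vertex at distance $2$ from $P_1$ on a shortest path to $P^*$. It contains $W$, and its distance from $P$ is $(2-k)+k=2$. ◀

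### 3.2 Chosen Blocks and Test Blocks

Declare each block *chosen* independently with probability $p=D/a$. A line is *special* if it lies in at least two chosen blocks.

The next definition is used only in Lemma 10 and Appendix A. For sets of blocks $U,H$, let $\Phi(U,H)$ consist of the blocks $P$ that satisfy at least one of these conditions:

- **(a)** $P$ is a common neighbor of two disjoint members of $U$ that have no common neighbor in $H$.
- **(b)** $|U|\le a/s$, and $P$ has a neighbor $B\in H$ with which it shares at least $3s$ neighbors in $U$.

For fixed $U$ and $H$, this set does not depend on which blocks are chosen.

▶ **Lemma 10.** *With probability $1-o(1)$ as $q\to\infty$, the following hold.*

1. *Every point lies in at most $2D$ chosen blocks, and Theorem 5(3) holds.*
2. *Every cell contains at most $c_1$ chosen blocks.*
3. *For every block $P$ and line $\lambda\subseteq P$, at most $c_1$ planes of $P$ through $\lambda$ contain two distinct lines other than $\lambda$ in which $P$ meets chosen neighbors.*
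4. *Every block that is not chosen contains at most $q$ special lines.*
5. *For every integer $u\ge1$ and all $U,H$ with $|U|,|H|\le u$ and $p|\Phi(U,H)|\le uq^{-1/4}$, at most $c_1u$ members of $\Phi(U,H)$ are chosen.*

**Proof.** There are at most $\omega=q^{2d^2}$ subspaces of dimension at most $d$. In particular, $m+1\le\omega$.

In statement 1, a given point fails with probability at most $\exp(-D/3)$. A given set of $y$ points fails with probability at most $\exp(-Dy/16)$, and there are at most $\omega^y$ such sets. A union bound applies.

For statements 2, 3 and 5, note that a sum of independent indicators with mean at most $uq^{-1/4}$ reaches $c_1u$ with probability at most $q^{-c_1u/4}=\omega^{-5u/2}$. This proves statement 5, where there are at most $\omega^{2u}$ pairs $(U,H)$ for each $u$. In statements 2 and 3 we take $u=1$, and there are at most $\omega^2$ cases. The mean in statement 2 is at most $q^7p$. In statement 3, the at most $a$ planes depend on disjoint sets of at most $2q^3$ blocks each, so the mean is at most $a(2q^3p)^2$. Both means are below $q^{-1/4}$.

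For statement 4, fix $P$ and count its lines that lie in two chosen blocks other than $P$. These events are independent, and the mean is at most $(a/q)^2(qp)^2=\sqrt q$. The count reaches $q$ with probability at most $(3/\sqrt q)^q=o(1/\omega)$. ◀

Fix an outcome satisfying Lemma 10, and let $\nu=\binom d2$. For an alternating $d\times d$ matrix $T$, the subspace $\{(x,Tx):x\in\mathbb F_q^d\}$ is a generator. It is a block, because its distance from $\mathbb F_q^d\oplus0$ is the even number $\operatorname{rank}T$. We call these blocks *affine* and identify them with the elements of $\mathbb F_q^\nu$. The *test blocks* are the affine blocks that are not chosen.

There are $q^\nu=(1-o(1))m$ affine blocks and at most $2Dm/a$ chosen blocks. Thus Theorem 5(1) holds.

▶ **Lemma 11.** *Theorem 5(4) holds whenever $C_0\ge4^\nu\nu!$.*

**Proof.** Let $Y$ be the set of affine blocks in $\mathcal Y$, and suppose that the affine block $T$ contains a point $v\in E$. Then $\bar v$ contains $\{(x,Tx):u\cdot x=0\}$ for some $u\ne0$. This subspace lies in only two generators, so $\bar v$ is spanned by it and $(0,u)$.

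It follows that every block $T+uw^\top-wu^\top$ with $w\in\mathbb F_q^d$ contains $v$. These blocks form an affine subspace of size $q^{d-1}$. At most $a/2$ blocks through $v$ lie outside $\mathcal Y$, so $Y$ contains at least a third of this subspace. By the Schwartz–Zippel lemma, a polynomial of degree at most $k=\lfloor q/4\rfloor$ that vanishes on $Y$ vanishes on the whole subspace. Hence $T\in\mathrm{cl}_k(Y)$. Theorem 4 gives $|\mathrm{cl}_k(Y)|\le4^\nu\nu!\,|Y|$. ◀

### 3.3 The Rank Function

We need the following sparsity property of the chosen blocks, which Appendix A proves.

▶ **Lemma 12** (Ordering). *Let $Q$ be a set of at most $a$ chosen blocks. Let $L$ be a set of special lines, at most $a^{2/3}$ of which lie in any one chosen block. Then $Q$ has an ordering in which every $P\in Q$ satisfies the following, where $\mathcal L(P)$ is the set of lines in which $P$ meets earlier blocks.*

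1. *Every line $\ell\in L$ contained in $P$ has at most $C$ points that lie on lines of $\mathcal L(P)\setminus\{\ell\}$.*
2. *At most $2s$ points lie on two or more lines of $\mathcal L(P)$.*
3. *If $|Q|\le a/s$, then $|\mathcal L(P)|\le Cs$.*

An *object* is a point, a special line, or a chosen block. An *ideal* is a set of objects that is closed downward under containment. Give weight $1$ to each point and weight $\beta-s$ to each special line. Give each chosen block the integer weight for which the ideal it generates has total weight $b$. Let $\delta(X)$ be the total weight of an ideal $X$. Then
$$\delta(X\cup Y)+\delta(X\cap Y)=\delta(X)+\delta(Y).$$
Write $X|P$ for the ideal of objects of $X$ contained in a chosen block $P$. Adding $P$ and all objects in it to $X$ changes $\delta$ by $b-\delta(X|P)$.

Let $J(X)$ be the set of blocks of $X$, and let $L(X)$ be the set of lines of $X$ that lie in no block of $X$. Put
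$$\|X\|:=b|J(X)|+\beta|L(X)|.$$

▶ **Lemma 13** (Small ideals have large weight). *If $\|X\|\le a$ and every chosen block contains at most $a^{2/3}$ lines of $L(X)$, then $\delta(X)\ge\frac34\|X\|$.*

**Proof.** Write $J=J(X)$ and $L=L(X)$. Since $|J|\le a/s$, we can add the blocks of $J$ in an order satisfying Lemma 12(3). When $P$ is added, its objects already present are the lines of $\mathcal L(P)$ and their points. These weigh at most $\beta|\mathcal L(P)|\le\beta Cs$ in total. So the ideal generated by $J$ has weight at least $(b-\beta Cs)|J|$.

We claim that
$$\Big|\bigcup L\setminus\bigcup J\Big|\ge(s-C)|L|-2s|J|.\tag3$$
Let $Q$ consist of $J$ and two chosen blocks through each line of $L$. Then $|Q|\le a$. Order $Q$ by Lemma 12, and for $\ell\in L$ let $P_\ell$ be the second block that contains $\ell$. Call a pair $(\ell,v)$ with $v\in\ell\in L$ *fresh* if every block before $P_\ell$ that contains $v$ also contains $\ell$. If the pair is not fresh, then $v$ lies on a line of $\mathcal L(P_\ell)\setminus\{\ell\}$. By Lemma 12(1), there are at least $(s-C)|L|$ fresh pairs.

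In a fresh pair, $\ell$ is the intersection of the first two blocks through $v$. So distinct fresh pairs have distinct points. Suppose that the point $v$ of a fresh pair lies in some $P\in J$. As $P$ does not contain $\ell$, it comes after those two blocks, and it meets them in distinct lines through $v$. By Lemma 12(2), this happens for at most $2s|J|$ points. This proves (3).

The remaining points of $X$ only increase its weight. Therefore
$$\delta(X)\ge(b-\beta Cs-2s)|J|+(\beta-C)|L|=\tfrac34\|X\|.\qquad◀$$

Call $X$ *admissible* if $\|X\|\le a/2$ and every chosen block outside $X$ contains at most $b$ lines of $X$. Lemma 13 applies to every admissible ideal, so all of them have non-negative weight.

▶ **Lemma 14** (Uncrossing). *Let $X,Y$ be admissible ideals of weight at most $R=\lfloor a/10\rfloor$. Then $X\cap Y$ is admissible, and some admissible ideal containing $X\cup Y$ has weight at most $\delta(X\cup Y)$.*

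**Proof.** By Lemma 13, $\|X\|+\|Y\|\le4a/15$. A line of $L(X\cap Y)$ either belongs to $L(X)\cup L(Y)$ or lies in two distinct blocks of $J(X)\cup J(Y)$. By Lemma 12(3), there are at most $Cs|J(X)\cup J(Y)|$ lines of the second kind. Since $\beta Cs\le b/4$, we get $\|X\cap Y\|\le\frac54(\|X\|+\|Y\|)\le a/3$. A chosen block outside $X\cap Y$ is outside $X$ or outside $Y$, so it contains at most $b$ lines of $X\cap Y$. Thus $X\cap Y$ is admissible, and consequently $\delta(X\cup Y)\le2R$.

Start from $X_0=X\cup Y$. Let $k_i$ be the largest number of lines of $X_i$ in a chosen block outside $X_i$. If $k_i\le b$, stop. Otherwise form $X_{i+1}$ by adding a block that attains $k_i$, with all its objects. We have $k_0\le2b$, and $k_{i+1}\le k_i+1$ because two blocks share at most one line. Also $L(X_i)\subseteq L(X)\cup L(Y)$, so each chosen block contains at most $2b$ lines of $L(X_i)$.

We show by induction that
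$$\|X_i\|\le a/3,\qquad k_i\le a^{2/3},\qquad\delta(X_i)\le\delta(X_0)-\sum_{j<i}k_j.$$
This holds for $i=0$. Suppose that it holds for $i$ and that $P$ is added. Lemma 13 applied to $X_i|P$ gives $\delta(X_i|P)\ge\frac34\beta k_i\ge3k_i$. So the weight falls by at least $3k_i-b\ge k_i$. Since $\|X_{i+1}\|\le a/3+b\le a$, Lemma 13 also applies to $X_{i+1}$ and gives
$$\tfrac34\|X_{i+1}\|+\sum_{j\le i}k_j\le2R\le a/5.$$
In particular, $\|X_{i+1}\|\le a/3$. If $k_{i+1}>2b$, then every integer from $2b$ to $k_{i+1}-1$ occurs among $k_0,\dots,k_i$, so $(k_{i+1}-2b)^2/2\le a/5$. In either case $k_{i+1}\le2b+\sqrt a\le a^{2/3}$, which completes the induction.

There are finitely many blocks, so the process stops. Its last ideal is the required one. ◀

For a set $S$ of points, define
$$\rho(S):=\min\big(\{R\}\cup\{\delta(X):X\text{ admissible},\ S\subseteq X\}\big).$$

▶ **Lemma 15.** *The function $\rho$ is a matroid rank function satisfying Theorem 5(2).*

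**Proof.** The function is monotone and integer-valued, and $\rho(\emptyset)=0$. Adding a point to an admissible ideal keeps it admissible and raises its weight by at most one. If $\rho(S),\rho(T)<R$, the submodular inequality follows by applying Lemma 14 to minimizing ideals. Otherwise it follows from monotonicity. So $\rho$ is a matroid rank function.

Suppose that an admissible ideal $X$ contains all points of a block $P\notin X$. We claim that $\delta(X)\ge R$. At most $b$ lines of $X$ lie in $P$, by admissibility if $P$ is chosen and by Lemma 10(4) otherwise. So the blocks and lines of $X$ cover at most $s|J(X)|+|L(X)|+sb\le a/2+sb$ points of $P$. At least $R$ points of $P$ remain. Deleting them from $X$ leaves an admissible ideal, which has non-negative weight. This proves the claim. In particular, every test block has rank $R$.

Now let $J$ consist of one or two chosen blocks. The ideal $X_J$ that they generate is admissible, and its weight is the value stated in Theorem 5(2). Let $X$ be an admissible ideal of weight less than $R$ that contains all points of $\bigcup J$. We must show that $\delta(X)\ge\delta(X_J)$. By the claim, $J\subseteq J(X)$.

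If $J(X)\ne J$, then Lemma 13 gives $\delta(X)\ge\frac34b(|J|+1)\ge b|J|\ge\delta(X_J)$. If $J(X)=J$, let $X_L$ be the ideal generated by $L=L(X)$. Then $X_J\cap X_L$ consists of at most $2|L|$ points, while $\delta(X_L)\ge3|L|$ by Lemma 13. Hence $\delta(X)\ge\delta(X_J\cup X_L)\ge\delta(X_J)$. ◀

Lemmas 10, 11 and 15 establish Theorem 5 for a sufficiently large constant $C_0$.

## 4 Conclusion

We showed that approximating symmetric submodular functions by hypergraph cut functions requires a factor of $\Omega(n^{1/3})$ in the worst case, already for symmetrized matroid rank functions. The same bound holds for approximating matroid rank functions by coverage functions. We prove no upper bound here, but Theorem 3 shows that the target $\tilde O(n^{1/3})$ proposed in [3] cannot be lowered to $o(n^{1/3})$.

Our construction uses randomness to choose the blocks and to label them. Can an explicit matroid achieve the same bound? Can a matroid that is representable over a field do so?

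## A Proof of Lemma 12

The hypotheses pass to subsets of $Q$. So it suffices, for non-empty $Q$, to find one block that can be placed last. We discard two kinds of blocks and show that any remaining block works.

By Lemmas 9 and 10, two disjoint blocks have at most $c_1$ common chosen neighbors. Two neighbors have at most $2Ds$, because each common neighbor meets their common line. Both bounds are at most $q^2$.

Call a block, chosen or not, a *hub* if it has at least $\theta=aq^{-60}$ neighbors in $Q$. Let $H$ be the set of hubs. Then $|H|<2q^{60}$, since otherwise inclusion–exclusion over $2q^{60}$ hubs would give $|Q|\ge2a-2q^{122}>a$. Let $E$ consist of the members of $Q$ that are neighbors of at least two hubs, and put $Q'=Q\setminus E$. We have $|E|\le2q^{122}$.

A member of $Q$ is *exceptional* if it is a hub, or contains a line of $L$ that lies in a hub, or is a common neighbor of two disjoint members of $E$.

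▷ **Claim 16.** At most $|Q|/10$ blocks are exceptional.

**Proof.** If $H=\emptyset$, there are none. Otherwise $|Q|\ge\theta$. Each hub contains at most $a^{2/3}$ lines of $L$, by hypothesis or by Lemma 10(4). So the number of exceptional blocks is at most
$$|H|+|H|a^{2/3}s+c_1|E|^2=O(q^{61}a^{2/3}+q^{244}).$$
This is at most $\theta/10$, because $a\ge q^{399}$. ◀

Call two members of $Q$ a *loose pair* if they are at distance $4$ and no hub is a common neighbor of them.

▷ **Claim 17.** There are at most $aq^{-15}|Q|$ loose pairs.

**Proof.** In the neighbor graph on any $z$ chosen blocks, the sum of the squared degrees is at most $z^2+z^2q^2$. By Cauchy–Schwarz, the sum of the degrees is at most $\sqrt2\,qz^{3/2}$. So if $z\ge q^3$, at least $z^2/2$ ordered pairs of these blocks are disjoint.

Let $z_P$ be the number of loose partners of $P\in Q$. Count the triples $(P,P_1,P_2)$ in which $P_1,P_2$ are disjoint loose partners of $P$. Given $P_1$ and $P_2$, the block $P$ is a neighbor of one of the at most $q^{29}$ blocks from Lemma 9(3). That block is a common neighbor of $P$ and $P_1$, so it is not a hub. This leaves at most $q^{29}\theta$ choices for $P$. Hence
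$$\sum_{P:\,z_P\ge q^3}z_P^2\le2|Q|^2q^{29}\theta\le2|Q|a^2q^{-31}.$$
By Cauchy–Schwarz again, $\sum_Pz_P\le(q^3+\sqrt2\,aq^{-31/2})|Q|\le aq^{-15}|Q|$. ◀

Call $P\in Q$ *crowded* if at least one of these conditions holds:

- **(a′)** The neighbors of $P$ in $Q'$ include $2/\varepsilon^2$ loose pairs, no two of which share a member.
- **(b′)** $|Q|\le a/s$, and $P$ has a neighbor $B\in H$ with which it shares at least $6s/\varepsilon$ neighbors in $Q'$.

▷ **Claim 18.** At most $|Q|/2$ blocks are crowded.

**Proof.** Suppose not. Then a crowded block exists, so $|Q|\ge1/\varepsilon$.

We first bound $|\Phi(U,H)|$ for an arbitrary $U\subseteq Q'$. By Claim 17 and Lemma 9(2), at most $aq^{-8}|Q|$ blocks satisfy (a).

For (b), assume that $|U|\le a/s$ and fix a hub $B$. Let $U_B$ be its set of neighbors in $U$. For $v\in B$, let $k(v)\le2D$ count the members of $U_B$ through $v$, so that $\sum_{v\in B}k(v)=s|U_B|$. Let $\lambda$ be a uniformly random line of $B$. The events $v\in\lambda$ have probability $s/a$ and are pairwise negatively correlated. Thus $k(\lambda):=\sum_{v\in\lambda}k(v)$ has mean at most $s$ and variance at most $2Ds^2|U_B|/a$. Chebyshev's inequality gives
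$$\Pr[k(\lambda)\ge3s]\le D|U_B|/a.$$
If $P$ satisfies (b) through $B$, then $k(P\cap B)\ge3s$ by Lemma 9(1). The at most $a^2/s$ neighbors of $B$ are spread equally over its lines, so there are at most $aD|U_B|/s$ such blocks $P$. Since $U\subseteq Q'$, the sets $U_B$ are disjoint. Altogether,
$$p|\Phi(U,H)|\le q^{-7}|Q|+q^{-1/2}|U|.$$

Put $u=\max\{|U|,\lceil\varepsilon|Q|\rceil\}$. The last bound is at most $uq^{-1/4}$. Also $|H|\le u$, since $|Q|\ge\theta$ whenever $H\ne\emptyset$. By Lemma 10(5),
$$|Q\cap\Phi(U,H)|\le c_1\big(|U|+2\varepsilon|Q|\big).\tag4$$

Now form $U$ by keeping each member of $Q'$ independently with probability $\varepsilon$. The right side of (4) has mean at most $3c_1\varepsilon|Q|=0.3|Q|$. A block satisfying (a′) satisfies (a) with probability at least $1-\exp(-2)$. A block satisfying (b′) satisfies (b) with probability at least $1-\exp(-6s/8)$. Both exceed $3/4$, so the left side of (4) has mean at least $3|Q|/8$. This is a contradiction. ◀

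By Claims 16 and 18, some $P\in Q$ is neither exceptional nor crowded. Place it last, so that $\mathcal L(P)$ consists of its intersections with all its neighbors in $Q$.

▷ **Claim 19.** There are a set $Z$ of at most $c_2$ points of $P$, and a set $\lambda$ that is either empty or a line of $P$ outside $L$, such that every line of $\mathcal L(P)$ meets $Z\cup\lambda$. If $|Q|\le a/s$, then at most $6s/\varepsilon$ of these lines avoid $Z$.

**Proof.** Consider any set of pairwise intersecting chosen neighbors of $P$. By Lemma 9(1), their lines in $P$ pairwise intersect, so they are concurrent or coplanar. In the coplanar case there are at most $c_1$ of them, by Lemmas 9(2) and 10(2). Either way, at most $c_1$ points suffice to meet all these lines.

This applies to the neighbors of $P$ in $E$, because $P$ is not exceptional. Put the resulting points in $Z$. Next, among the neighbors of $P$ in $Q'$, take a maximal family of loose pairs that share no members. It has fewer than $2/\varepsilon^2$ pairs. For each of their members, add to $Z$ one point of its line in $P$.

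Let $Q''$ be the set of remaining neighbors of $P$ in $Q'$. It contains no loose pair. If its members pairwise intersect, at most $c_1$ more points suffice, and we take $\lambda=\emptyset$.

Otherwise take disjoint $P_1,P_2\in Q''$. They are at distance $4$ and are not a loose pair, so they have a common neighbor $B\in H$. As $P_1,P_2\in Q'$, neither is a neighbor of any other hub. Hence a member of $Q''$ that is disjoint from $P_1$ or from $P_2$ is a neighbor of $B$. The members of $Q''$ that are not neighbors of $B$ are therefore common neighbors of $P_1$ and $P_2$. There are at most $c_1$ of them, and we add one point to $Z$ for each.

All other members of $Q''$ are common neighbors of $P$ and $B$, and $B\ne P$ because $P$ is not a hub. If $P$ and $B$ are disjoint, there are at most $c_1$ such members. We add one point for each and take $\lambda=\emptyset$. If $P$ and $B$ intersect, we take $\lambda=P\cap B$. This line is outside $L$ because $P$ is not exceptional, and all these members meet it by Lemma 9(1). When $|Q|\le a/s$, there are fewer than $6s/\varepsilon$ of them, because $P$ is not crowded.

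In every case $|Z|\le4/\varepsilon^2+3c_1=c_2$. ◀

**Proof of Lemma 12.** We check the three statements for $P$.

**1.** Let $\ell\ne\lambda$ be any line of $P$. This includes every line of $L$ in $P$. At most $c_2+1$ points of $\ell$ lie in $Z\cup\lambda$. Suppose that another line of $\mathcal L(P)$ meets $\ell$ outside $Z\cup\lambda$. It also contains a point of $Z\cup\lambda$, so it lies in the span of $\ell$ and a point of $Z$, or in the span of $\ell$ and $\lambda$. There are at most $c_2+1$ such spans. Each has dimension at most $3$, and so contains at most $c_1$ lines of $\mathcal L(P)$. In total, at most $(c_1+1)(c_2+1)=C$ points of $\ell$ lie on other lines of $\mathcal L(P)$.

**2.** The set $\lambda$ has at most $s$ points. Consider a point outside $\lambda$ that lies on two lines of $\mathcal L(P)$. At most $2Dc_2$ lines of $\mathcal L(P)$ meet $Z$, and by the previous paragraph they carry at most $2Dc_2C$ such points. For any other such point, both lines meet $\lambda$, so they lie in a plane through $\lambda$. By Lemma 10(3) there are at most $c_1$ of these planes, and each contains at most $c_1$ lines of $\mathcal L(P)$. The total is at most $s+2Dc_2C+c_1^3\le2s$.

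**3.** If $|Q|\le a/s$, then Claim 19 gives $|\mathcal L(P)|\le2Dc_2+6s/\varepsilon\le Cs$. ◀
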